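# Diffusion limits of sampled Wasserstein gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frogner and Poggio compute a Wasserstein gradient step by maximizing a dual objective over a space of functions, using $N$ random pairs of points. We determine what the iterated method computes as the timestep $\tau$ vanishes. In dimension $d$ the critical sample size is $N\asymp\tau^{-\max(1,d/2)}$, and there the limit is a diffusion process on an exponential family. Sampling adds a nonlinear diffusion and a conservative noise when $d\ge3$, a reaction term and a nonconservative noise when $d=1$, and all four when $d=2$. The transport coefficients are expectations in a convex program on a Poisson process. For an Ornstein–Uhlenbeck target with quadratic potentials the limit is of Wishart type, and we find the sharp high-dimensional constant in its bias.

## 1 Introduction

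Predicting the state of a noisy dynamical system means propagating a density through a Fokker–Planck equation. Jordan, Kinderlehrer and Otto [1] showed that this can be done by iterating
$$\rho'=\operatorname*{argmin}_{\mu}\ \mathcal W_2^2(\mu,\rho)+2\tau f(\mu),\tag{1}$$
where $f$ is the free energy.

Frogner and Poggio [2], building on [3], compute (1) without a mesh. They regularize the transport cost with strength $\gamma$, restrict the dual potentials to a function space, and replace every integral by an average over $N$ independent pairs. Their consistency bound concerns a single step, and its constant grows at least like $1/\gamma$. Their main experiments iterate the step with $\gamma=10^{-6}$ and $N$ of order $10^4$. We ask: **what do the iterates converge to as $\tau\to0$, when the sample is too small to resolve the regularization?**

In this regime a bounded number of very close pairs carries nearly all the mass. At the critical sample size, each step makes a random error of order $\sqrt\tau$, while the exact flow moves by order $\tau$. A bound on the size of this error therefore cannot identify the limit. We need its mean to precision $o(\tau)$, and we obtain it by integrating by parts in the position of one sampled pair.

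Section 2 recalls the method and earlier work. Section 3 introduces the Poisson program, and Section 4 states the limit theorem. Section 5 draws consequences for the sample size, and Section 6 treats the Ornstein–Uhlenbeck process. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Notation

The domain is $X=[-L,L]^d$, with volume $|X|$. The potential $w$ is smooth and $\beta>0$. The dual space $G$ is spanned by the entries of $\Phi=(\phi_1,\dots,\phi_n)$, and $\nabla\Phi$ is the $n\times d$ Jacobian. We assume:

**A1.** The $\phi_j$ are linearly independent and real analytic near $X$, with $\phi_1=1$ and $n\ge2$.

This covers polynomial kernels, and finite Gaussian bases together with a constant. For $\theta\in\mathbb R^n$ put
$$u=\theta\cdot\Phi,\qquad \rho=e^{\beta(u-w)},\qquad m=\int\Phi\rho,\qquad H=\beta\int\Phi\Phi^\top\rho .$$
The map $\theta\mapsto m$ is the gradient of $\Psi(\theta)=\beta^{-1}\int\rho$, whose Hessian is $H\succ0$. It is thus a diffeomorphism onto an open set $M$, and we index these objects by either $\theta$ or $m$. Densities need not have unit mass. For $\psi=\alpha\cdot\Phi$ we write $\|\psi\|=|\alpha|$ and $\langle\psi,m\rangle=\alpha\cdot m$.

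### 2.2 The sampled gradient step

The target equation is $\partial_t\rho=\beta^{-1}\Delta\rho+\operatorname{div}(\rho\nabla w)=\operatorname{div}(\rho\nabla u)$. Let $R(t)=t(\log t-1)$ or $R(t)=t^2$, and let $R^*(s)=\sup_{t\ge0}(st-R(t))$.

Given $\rho$, Algorithm 1 of [2] draws $N$ independent pairs $(x_i,y_i)$, here uniform on $X\times X$. It maximizes, over $g,h\in G$,
$$D(g,h)=\frac{|X|}N\sum_i\Big[h(y_i)\rho(y_i)-\frac{2\tau}\beta e^{-\beta(g(x_i)/2\tau+w(x_i))}\Big]-\frac{\gamma|X|^2}N\sum_iR^*\Big(\frac{g(x_i)+h(y_i)-|x_i-y_i|^2}\gamma\Big),\tag{2}$$
and returns the density with $u'=-g/2\tau$. We keep the factor $2\tau$ of (1) and leave the coefficients of $g,h$ unconstrained. Each step uses a fresh sample, so the moments form a Markov chain on $M$.

### 2.3 Related work

**Small-step limits.** Entropic regularization preserves the limit of (1) when it vanishes fast enough [4, 6]. It adds linear diffusion when $\gamma\asymp\tau$, as shown by Baradat, Hraivoronska and Santambrogio [5]. On a fixed grid, convergence requires a mesh size $o(\tau)$ [7]. These are the results closest to ours, and their limits are deterministic.

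**Stochastic steps.** Gallouët, Giton and Kobeissi [8] iterate a different stochastic dual solver, with budgets that make each step accurate. Wu and Wang [9] study fluctuations caused by estimating the potential. We know of no earlier scaling limit for the sampled objective (2).

**Moment constraints.** Restricting the potentials relaxes the marginal constraints to moment constraints [10, 11]. The projection of a Fokker–Planck equation onto an exponential family is studied in [12].

**Random programs.** Poisson limits of sampled programs appear in Pflug [13] and Knight [14]. For affine $G$, the linear case of our program gives a weighted Delaunay tessellation of the kind studied in [15]. A counting argument in Appendix D is adapted from Efron [16].

## 3 Poisson formulation for the sampled step

The closest sampled pairs are at distance of order
$$\ell=(|X|^2/N)^{1/d}.$$
At this scale the regularization has strength $\eta_N=\gamma/\ell^2$ for the entropy and $\eta_N=\gamma/\ell^{d+2}$ for $t^2$. We let $\tau,\gamma>0$ depend on $N$, and assume:

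**A2.** As $N\to\infty$, the following limits exist and are finite:
$$\ell^2/\tau\to b,\qquad 1/(N\tau)\to c,\qquad \tau/\ell\to\kappa,\qquad\eta_N\to\eta .$$

Up to subsequences, this covers $\tau^{-\max(1,d/2)}\lesssim N\lesssim\tau^{-d}$ with bounded $\eta_N$. Note that $b>0$ forces $\kappa=0$. The filtering parameters in [2] give $\eta_N\approx3.8$. The Ornstein–Uhlenbeck parameters give $\eta_N<0.01$ for $d\ge2$ and $L\ge2$.

Let $\Pi=\{(y_i,z_i)\}$ be a Poisson process on $X\times\mathbb R^d$ with Lebesgue intensity. Here $z_i$ stands for $(x_i-y_i)/\ell$. For $m\in M$, put $r_i=|z_i|^2+2\kappa z_i\cdot\nabla u_m(y_i)$ and
$$V(m)=\min\Big\{\sum_i\big(p_ir_i+\eta R(p_i)\big):\ p\ge0,\ \sum_ip_i\Phi(y_i)=m\Big\}.\tag{3}$$
A *solution* is a feasible $p$ together with a multiplier $\psi\in G$ such that
$$p_i\ \text{ minimizes }\ t\,(r_i-\psi(y_i))+\eta R(t)\ \text{ over }t\ge0,\quad\text{for every }i.\tag{4}$$

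**Proposition 1 (Well-posedness).** *For each $m\in M$, program (3) almost surely has exactly one solution. Both $\|\psi\|$ and $\sum p_i|z_i|^2$ have all moments.*

Define a mobility, a pressure and a noise intensity by
$$\sigma_m=\mathbf E\sum_ip_i\delta_{y_i},\qquad P_m=\frac1{2d}\mathbf E\sum_ip_i|z_i|^2\delta_{y_i},\qquad Q_m=\frac1d\mathbf E\sum_ip_i^2|z_i|^2\delta_{y_i}.$$
These measures are absolutely continuous, and we identify them with their densities.

**Proposition 2 (Pressure).** *Let $\kappa=0$. Then $P_m$ is Lipschitz on $X$, and for every $\phi\in G$,*
$$\mathbf E\sum_ip_i\nabla\phi(y_i)\cdot\nabla\psi(y_i)=4\int\nabla\phi\cdot\nabla P_m .$$

## 4 The small-step limit

Let $\lambda_m=\beta\rho_m\Phi^\top H_m^{-1}\Phi$, and define
$$v(m)=-\int\nabla\Phi\,\nabla u_m\,\sigma_m-b\int\nabla\Phi\,\nabla P_m+c\int\Phi\,(|X|\lambda_m-1)\rho_m,$$
$$\Omega(m)=b\int\nabla\Phi\nabla\Phi^\top Q_m+2c\Big(|X|\int\Phi\Phi^\top\rho_m^2-mm^\top\Big).$$
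Terms with a factor $b$ are omitted when $b=0$. The following is our main result.

**Proposition 3 (Diffusion limit).** *Assume A1–A2. Let $O$ be a bounded open convex set with $\overline O\subset M$. Start the algorithm at $m_0\in O$, and let $m^N(t)$ be its moment vector after $\lfloor t/\tau\rfloor$ steps, stopped on leaving $O$. Then $v$ and $\Omega$ are continuous, and $(m^N)$ is tight. Until it first leaves $O$, every limit is a weak solution of*
$$dm=v(m)\,dt+\Omega(m)^{1/2}\,dW.\tag{5}$$
*Suppose further that either*

- *$d\ge3$ and $b>0$; or*
- *$d\le2$, $c>0$, and $1/\rho_m\notin G$ for all $m\in\overline O$.*

*Then the stopped solution is unique in law, and $m^N$ converges to it in law.*

Equation (5) is the following expression tested against $G$, with no flux at the boundary:
$$d\rho=\big[\operatorname{div}(\sigma\nabla u)+b\,\Delta P+c(|X|\lambda-1)\rho\big]dt+\operatorname{div}\big(\sqrt{bQ}\,dW_1\big)+\sqrt{2c|X|}\,\rho\,dW_2 .$$
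Here $dW_1$ and $dW_2$ are independent space-time white noises, the second with its spatial mean removed. The first noise is of Dean–Kawasaki type [17].

The terms in $b$ come from the closest pairs. The terms in $c$ come from sampling the two marginal integrals in (2). The dimension decides which survive:

| Dimension | Critical $N$ | Constants |
|---|---|---|
| $d=1$ | $\tau^{-1}$ | $b=0$, $c>0$ |
| $d=2$ | $\tau^{-1}$ | $b=\lvert X\rvert^2c>0$ |
| $d\ge3$ | $\tau^{-d/2}$ | $b>0$, $c=0$ |

## 5 Properties

### 5.1 Sharp threshold

If $b+c>0$ then $\Omega\ne0$, and every limit is random. If $b=c=0$, every limit solves $\dot m=-\int\nabla\Phi\nabla u_m\,\sigma_m$. This is the weak form of the projected equation of [12], with $\rho_m$ replaced by a density that has the same moments.

When $G$ consists of the polynomials of degree at most two, $\nabla\phi\cdot\nabla u\in G$, so the replacement has no effect. In that case, under A2 and for $d\ge2$, the iterates converge to the projected equation **if and only if** $N\tau^{d/2}\to\infty$. This holds even when $\ell\gg\tau$, so that each step is mostly noise.

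### 5.2 Size of the dual space

A larger $G$ can represent more densities, but it also forces more spurious diffusion.

**Proposition 4 (Growth of the pressure).** *Let $G$ consist of the polynomials of degree at most $2k$, let $\kappa=0$, and let $\rho_m$ have unit mass. For every $\eta\ge0$,*
$$\int P_m\ \ge\ c_d\,k^2\big(|X|^2\|\rho_m\|_\infty\big)^{-2/d},$$
*where $c_d>0$ depends only on $d$.*

Since $n\asymp k^d$, the added diffusion for bounded densities has strength at least of order $(n/N)^{2/d}/\tau$.

## 6 High dimensions: Ornstein–Uhlenbeck process

### 6.1 Explicit limit

Let $w(x)=(x-x_*)^\top A(x-x_*)$ with $A\succeq0$, and let $G$ consist of the polynomials of degree at most two. On $\mathbb R^d$ this family contains the exact solution for Gaussian initial data. We describe a moment vector of unit mass by its mean $\mu$ and covariance $\Sigma$, and put $s=(\det\Sigma)^{-1/d}$.

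**Proposition 5 (Wishart limit).** *Let $d\ge3$, $b>0$ and $\eta=0$. As $L\to\infty$, the coefficients of (5) converge locally uniformly on $\{\Sigma\succ0\}$ to those of*
$$\begin{aligned}d\mu&=-2A(\mu-x_*)\,dt+\sqrt{ba_1s}\;dW,\\ d\Sigma&=\big[2\beta^{-1}I-2A\Sigma-2\Sigma A+b(a_0-a_1)sI\big]dt+\sqrt{ba_2s}\,\big(\Sigma^{1/2}dB+dB^\top\Sigma^{1/2}\big).\end{aligned}\tag{6}$$
*Here $W$ and $B$ are independent Brownian motions in $\mathbb R^d$ and $\mathbb R^{d\times d}$. The constants $a_0,a_1,a_2>0$ depend only on $d$.*

The sampling terms in $d\Sigma$ are those of a Wishart process [18], run at speed $ba_2s$.

**Proposition 6 (Constants and global convergence).** *With $n=(d+1)(d+2)/2$,*
$$2a_0=(d+3)a_1+\tfrac12(d-1)(d+2)a_2,\qquad\frac1{(2\pi e)^2}\le a_0\le\frac{(n\,d!)^{2/d}}{(2\pi d)^2}.\tag{7}$$
*In particular, $a_0\to(2\pi e)^{-2}$ as $d\to\infty$. If $d\ge5$, the solution of (6) exists for all time with $\Sigma\succ0$. The unstopped iterates then converge to it in law on bounded time intervals, as $N\to\infty$ and then $L\to\infty$.*

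### 6.2 Discussion

In (6), the first and second moments drift as if the diffusion coefficient $\beta^{-1}$ were
$$\beta^{-1}+\frac{a_0\,(2L)^4}{2\tau N^{2/d}(\det\Sigma)^{1/d}} .$$
The excess is a drift, so it persists when independent runs are averaged. Halving $\tau$ doubles it, unless $N$ is multiplied by $2^{d/2}$.

Our results keep $G$ fixed, so they do not cover the version of [2] with one kernel function per sample. For general $G$, we prove neither that the limit stays in $M$ forever nor that the deterministic equation of Section 5.1 has a unique solution. Whether $\Sigma$ can degenerate for $d=3,4$ remains open.

## A The Poisson program

We use Mecke's formula [19, Thm. 4.1]: for $F\ge0$,
$$\mathbf E\sum_{q\in\Pi}F(q,\Pi)=\int\mathbf EF(q,\Pi\cup\{q\})\,dq.$$
Fix a compact set $K\subset M$. Constants $C$ may depend on $K,X,G,w,\beta$ and on bounds for the sequences in A2.

The open set $M$ lies in the closure of the convex cone generated by $\Phi(\operatorname{int}X)$, hence in that cone. Cover a compact neighbourhood of $K$ by finitely many open simplices with vertices in $M$. This gives $\varepsilon>0$ and finitely many disjoint closed balls $B_j\subset\operatorname{int}X$ with the following property. The closed $3\varepsilon$-neighbourhood of $K$ lies in $M$, and it lies in the cone generated by the $\Phi(y_j)$ for every choice of $y_j\in B_j$.

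Given points $(y_i,z_i)$, the $j$th *anchor* is a point of least $|z_i|$ among those with $y_i\in B_j$. Let $T$ be the largest $|z_i|$ of an anchor, and let $Z=\sum_ie^{-|z_i|}$.

**Lemma 1.** *Consider (3) for a finite or countable configuration, with $\operatorname{dist}(m,K)\le\varepsilon$, $0\le\eta\le C$, and any costs satisfying $|r_i-|z_i|^2|\le C|z_i|$. Let $U\ge1+T^2+Z$ be finite. Then a solution exists, and every solution satisfies*
$$\|\psi\|\le CU,\qquad\sum_ip_i|z_i|^2\le CU,\qquad p_i\le Ce^{-2|z_i|}\ \text{ when }|z_i|^2\ge CU.\tag{8}$$
*Suppose $m$ and $\eta$ converge, the points and costs converge locally, and $U$ stays bounded. Then a subsequence of the solutions converges to a solution of the limiting program.*

*Proof.* Since $\phi_1=1$, we have $\sum p_i\le C$. Both regularizers satisfy $t|z|^2/4+\eta R(t)\ge-Ce^{-|z|}$, and $r_i\ge|z_i|^2/2-C$. So every feasible $p$ satisfies
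$$\sum_i\big(p_ir_i+\eta R(p_i)\big)\ge\tfrac14\sum_ip_i|z_i|^2-CU.\tag{9}$$

Take a solution. Comparing with $t=0$ in (4) and summing shows that $\langle\psi,m\rangle$ is at least the left side of (9). Comparing with $t=p_i+1$ gives $\psi(y_i)\le r_i+C$, so $\psi\le CU$ at the anchors.

For $|e|\le\varepsilon$, the vector $m+e$ is a nonnegative combination of the anchors' vectors $\Phi(y_i)$, with bounded total weight. Hence $\langle\psi,m+e\rangle\le CU$. Together with (9), this gives the first two bounds in (8).

For $|z_i|^2\ge CU$ we now have $r_i-\psi(y_i)\ge|z_i|^2/4$. So either $p_i=0$ or $p_i\le e^{-|z_i|^2/4\eta}$, which gives the third bound.

For large $t$ it follows that $\sum_{|z_i|>t}p_i(1+|z_i|^2)\le Ce^{-t/2}Z$. Thus feasibility passes to subsequential limits, and so does (4).

For a finite configuration, a minimizer exists by compactness. A multiplier exists because $m$ is interior to the domain of the convex value function. The countable case follows by truncation. ∎

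**Proof of Proposition 1 (Well-posedness).** For $\Pi$ we have $\Pr(T>t)\le Ce^{-t^d/C}$ and $\mathbf Ee^Z<\infty$. Lemma 1 gives existence and the moments.

A nonzero element of $G$ vanishes only on a null set. So almost surely any $n$ of the vectors $m,\Phi(y_1),\Phi(y_2),\dots$ are linearly independent. In particular, every feasible $p$ has at least $n$ positive entries.

For two solutions, feasibility gives
$$\sum_i(p_i-\tilde p_i)(\psi-\tilde\psi)(y_i)=0.$$
Each term is nonnegative by (4), so each vanishes. If $p_i\ne\tilde p_i$, then $\psi(y_i)=\tilde\psi(y_i)$. If $p_i=\tilde p_i>0$, both values equal $r_i+\eta R'(p_i)$. Thus $\psi=\tilde\psi$ at $n$ of the points, and hence everywhere.

For $\eta>0$, this determines $p$. For $\eta=0$, $p$ is supported where $\psi(y_i)=r_i$. The pairs $(y_i,r_i)$ have an absolutely continuous intensity, so almost surely no element of $G$ interpolates $n+1$ of them. Linear independence then determines $p$. ∎

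**Proof of Proposition 2 (Pressure).** Add a point $(y,z)$ to $\Pi$. Let $\Gamma(y,z)\ge0$ be the resulting decrease of $V(m)$, let $p$ be the weight of the new point, and let $\psi$ be the new multiplier. Lemma 1 applies with $U=2+T^2+Z$ computed from $\Pi$ alone.

Take a second position $(\tilde y,\tilde z)$, with multiplier $\tilde\psi$. Its optimal value is the minimum of the Lagrangian with multiplier $\tilde\psi$. Evaluating that Lagrangian at the weights optimal for $(y,z)$ gives
$$\Gamma(\tilde y,\tilde z)-\Gamma(y,z)\ge p\,\big[\tilde\psi(\tilde y)-\tilde\psi(y)-|\tilde z|^2+|z|^2\big].$$
With the symmetric inequality, this shows that $\Gamma$ is locally Lipschitz.

At almost every position the solution is unique, hence continuous in the position by Lemma 1. There the two inequalities give
$$\nabla_y\Gamma=p\nabla\psi(y),\qquad\nabla_z\Gamma=-2pz .$$

Weak duality with the multiplier of $\Pi$ gives $\Gamma\le Ce^{-2|z|}$ for $|z|^2\ge CU$. We may therefore integrate by parts:
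$$\int\Gamma\,dz=-\frac1d\int z\cdot\nabla_z\Gamma\,dz=\frac2d\int p|z|^2dz .$$
By Mecke's formula, $4P_m(y)=\mathbf E\int\Gamma\,dz$. By (8) this function is Lipschitz, with gradient $\mathbf E\int p\nabla\psi(y)\,dz$. A second use of Mecke's formula finishes the proof. ∎

## B Diffusion limit

We prove Proposition 3. Throughout, $m\in K$ is the current state, $m'$ is the next state, and $N$ is large. Note that $\ell^2+1/N\le C\tau\le C\ell$.

### B.1 Bounds for one step

Let $\Theta(s)=\sup_{t\ge0}(st-\eta_NR(t))$. The last term of (2) equals $-\ell^2\sum\Theta(s_i)$, where
$$s_i=\big(g(x_i)+h(y_i)-|x_i-y_i|^2\big)/\ell^2 .$$
For the entropy this requires shifting $h$ by a constant, which changes $D$ by a term independent of $(g,h)$. We drop that term. Put
$$z_i=(x_i-y_i)/\ell,\qquad h=2\tau u'+\ell^2\psi,\qquad p_i=\Theta'(s_i).$$
Then $s_i=\psi(y_i)-r_i^N$, with $r_i^N=|z_i|^2+2\tau\ell^{-2}(u'(x_i)-u'(y_i))$.

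Let $\hat\Psi(\theta)=\frac{|X|}{\beta N}\sum\rho_\theta(x_i)$ and $e_x=\nabla\hat\Psi-\nabla\Psi$. Define $e_y$ in the same way from the $y_i$. Write $\hat m=m+e_y(\theta)$ and $\xi=\sum p_i(\Phi(x_i)-\Phi(y_i))$. The first-order conditions for (2) are
$$\sum_ip_i\Phi(y_i)=\hat m,\qquad m'-m=\xi+e_y(\theta)-e_x(\theta').\tag{10}$$

By Fenchel duality, $p$ minimizes
$$J(p)=\sum_i\big(p_i|z_i|^2+\eta_NR(p_i)\big)+2\tau\ell^{-2}\big[\hat\Psi^*(\hat m+\xi)-\hat\Psi^*(\hat m)\big]$$
subject to the first equation in (10). The subtracted constant is omitted if it is infinite. When the $\Phi(x_i)$ span $\mathbb R^n$, the weights $|X|\rho(y_i)/N$ are strictly feasible, so (2) has a maximizer. Strict convexity of $\hat\Psi$ makes $\theta'$ unique. We choose $h$ measurably.

Fix a closed ball $\mathcal B$ whose interior contains the parameters $\theta$ of the closed $3\varepsilon$-neighbourhood of $K$. Define
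$$U_i=1+T^2+Z+\sqrt N\big(\|e_x\|_{C^2(\mathcal B)}+\|e_y\|_{C^2(\mathcal B)}\big),$$
*computed with the $i$th pair deleted*. Let $\Lambda=\ell^{-1/(d+4)}$ and $\mathcal E=\{\max_iU_i\le\Lambda\}$.

As before, $\Pr(T>t)\le Ce^{-t^d/C}$ for $t\le\Lambda$, and $\mathbf Ee^Z\le C$. The last term of $U_i$ has bounded moments of every order, by the Marcinkiewicz–Zygmund inequality and Sobolev embedding in $\theta$. Hence, for every $j$,
$$\Pr(U_i>t)\le C_jt^{-j}\quad(t\le\Lambda),\qquad\Pr(\mathcal E^c)=O(N^{-j}).\tag{11}$$

**Lemma 2.** *Suppose $U_1\le\Lambda$. For every position of the first pair, every maximizer satisfies (8) with $U=U_1$, and*
$$|\xi|\le C\ell U_1,\qquad|\theta'-\theta|\le C\sqrt\tau\,U_1,\qquad\|g\|+\|h\|\le C\tau\Lambda .$$

*Proof.* Restoring the first pair changes $Z$ by at most $1$, and $e_x,e_y$ by $O(1/N)$. So $e_x$ and $e_y$ are uniformly small on $\mathcal B$, where $\Psi$ is strongly convex. It follows that $|\hat m-m|\le\varepsilon$, and that $\nabla\hat\Psi^*$ maps the $2\varepsilon$-neighbourhood of $K$ into $\mathcal B$.

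A feasible vector supported on the anchors has $|\xi|\le C\ell T$, so $\min J\le CU_1$. By convexity, the last term of $J$ is always at least $-C\sum p_i|z_i|$. Thus (9) gives $\sum p_i|z_i|^2\le CU_1$ at the minimizer, and so $|\xi|\le C\ell U_1$.

Therefore $\theta'=\nabla\hat\Psi^*(\hat m+\xi)\in\mathcal B$, and (10) bounds $\theta'-\theta$. Now $|r_i^N-|z_i|^2|\le C|z_i|$, and $(p,\psi)$ solves (3) with data $\hat m,\eta_N,r^N$. Lemma 1 gives the remaining bounds. ∎

### B.2 The mean displacement

**Lemma 3.** *Uniformly in $m\in K$,*
$$\mathbf E[\xi\,1_{\mathcal E}]=-\mathbf E\Big[1_{\mathcal E}\sum_ip_i\nabla\Phi(y_i)\,\nabla\big(\tau u'+\tfrac14\ell^2\psi\big)(y_i)\Big]+o(\tau).$$

*Proof.* Fix $\phi\in G$ and put
$$Y_i=p_i\big[4(\phi(x_i)-\phi(y_i))+\nabla\phi(y_i)\cdot\nabla(h-g)(y_i)\big].$$
Since $h-g=4\tau u'+\ell^2\psi$, we must show that $\mathbf E[1_{\mathcal E}\sum Y_i]=o(\tau)$.

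Condition on all pairs except the first, and assume $U_1\le\Lambda$. Let $D_*(x,y)=\max D$, as a function of the first pair. The maximizers stay in a compact set, so $D_*$ is Lipschitz. Wherever it is differentiable, its gradient equals that of $D$ at any maximizer:
$$\nabla_xD_*=p_1\big(2(x-y)-\nabla g(x)\big)+O(\tau\Lambda/N),$$
$$\nabla_yD_*=p_1\big(2(y-x)-\nabla h(y)\big)+O(\tau\Lambda/N).$$

Consider the divergence-free field $F(x,y)=(\nabla\phi(y),-\nabla\phi(x))$ on the convex set
$$\mathcal S=\{(x,y)\in X^2:|x-y|\le\ell\Lambda\}.$$
The trapezoid rule gives $(x-y)\cdot(\nabla\phi(x)+\nabla\phi(y))=2(\phi(x)-\phi(y))+O(|x-y|^3)$. Hence, almost everywhere on $\mathcal S$,
$$F\cdot\nabla D_*=Y_1+O(\tau\ell\Lambda^3).\tag{12}$$

Exchanging $x$ and $y$ preserves $\mathcal S$ and reverses the sign of the normal component $F\cdot\mathbf n$. So the divergence theorem gives
$$\int_{\mathcal S}F\cdot\nabla D_*=\frac12\int_{\partial\mathcal S}\big(D_*(x,y)-D_*(y,x)\big)\,F\cdot\mathbf n.\tag{13}$$

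To bound this difference, freeze the weight $p_1$ obtained at $(x,y)$. Replace $-\Theta(s_1)$ in $D$ by its upper bound $-p_1s_1+\eta_NR(p_1)$. At the position $(x,y)$, the original maximizer is a critical point of this new concave objective. Its maximum is therefore still $D_*(x,y)$.

Exchanging $x$ and $y$ changes the new objective by at most $C(p_1+1/N)\tau\Lambda|x-y|$, for any potentials satisfying the bounds of Lemma 2. Apply this to the maximizer at $(y,x)$, whose first weight we call $\tilde p_1$. Reversing the roles as well, we get
$$|D_*(x,y)-D_*(y,x)|\le C(p_1+\tilde p_1+1/N)\,\tau\Lambda|x-y| .$$

The boundary of $\mathcal S$ has two parts.

- The part where $|x-y|=\ell\Lambda$ has area $O((\ell\Lambda)^{d-1})$. There $p_1+\tilde p_1\le Ce^{-2\Lambda}\le C/N$, by (8).
- The part in $\partial(X^2)$ has area $O((\ell\Lambda)^d)$. There $p_1+\tilde p_1\le C$.

Since $1/N\le C\ell$ and $|\mathcal S|\le C(\ell\Lambda)^d$, equations (12) and (13) yield
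$$\ell^{-d}\int_{\mathcal S}Y_1=O(\tau\ell\Lambda^{d+3})=o(\tau).$$

The same holds for every index, and $\ell^{-d}=N/|X|^2$. Thus
$$\sum_i\mathbf E\big[Y_i\,1\{U_i\le\Lambda,\ |z_i|\le\Lambda\}\big]=o(\tau).$$
Replacing each indicator by $1_{\mathcal E}$ costs at most $CN\Lambda(\Pr(\mathcal E^c)+e^{-2\Lambda})=o(\tau)$. ∎

### B.3 Moments of one step

Let the current states converge to some $m\in M$. The point process $\{(y_i,z_i)\}$ converges in law to $\Pi$. Jointly, $\sqrt N(e_x,\nabla e_x,e_y)(\theta)$ converges to a centred Gaussian vector independent of $\Pi$. To see the independence, condition on the pairs with $|z_i|\le t$. Their number is tight, and the other pairs are independent and uniform off a set of probability $O(1/N)$.

Pass to a subsequence along which these objects and $U_1$ converge almost surely, by Skorokhod's representation. Then $r_i^N\to r_i$. Lemma 1 and uniqueness show that $(p,\psi)$ converges to the solution of (3), and
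$$\xi/\ell\to\zeta:=\sum_ip_i\nabla\Phi(y_i)z_i .$$
By (11) and Lemma 2, all moments on $\mathcal E$ converge too.

Put $S=\xi+e_y(\theta)-e_x(\theta)$. On $\mathcal E$, Taylor expansion in (10) gives $\theta'-\theta=H^{-1}S+O(\tau U_1^2)$, and then
$$m'-m=S-\nabla e_x(\theta)H^{-1}S+O(\tau^{3/2}U_1^3).$$

We take expectations term by term. By (11), the indicator $1_{\mathcal E}$ can be removed from terms that involve only $e_x$ and $e_y$.

- Both $e_x$ and $e_y$ are centred. By Lemma 3 and Proposition 2, $\tau^{-1}\mathbf E[S1_{\mathcal E}]$ tends to the first two terms of $v$.
- $\mathbf E[\nabla e_xH^{-1}e_y]=0$, by independence.
- $\mathbf E[\nabla e_xH^{-1}\xi\,1_{\mathcal E}]=o(\ell N^{-1/2})=o(\tau)$, by independence in the limit.
- The remaining term is a covariance of two sample means:
$$\mathbf E[\nabla e_xH^{-1}e_x]=\frac1N\Big(|X|\beta\int\Phi\,(\Phi^\top H^{-1}\Phi)\rho^2-m\Big).$$
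After division by $\tau$, it gives the last term of $v$.

Thus $\tau^{-1}\mathbf E[(m'-m)1_{\mathcal E}]\to v(m)$. In the same way,
$$\tau^{-1}\mathbf E\big[(m'-m)(m'-m)^\top1_{\mathcal E}\big]\to b\,\mathbf E\zeta\zeta^\top+2c\Big(|X|\int\Phi\Phi^\top\rho_m^2-mm^\top\Big).$$
If $b>0$ then $\kappa=0$, so $p$ depends only on the $(y_i,|z_i|)$. Given these, the directions of the $z_i$ are independent and uniform. Hence $\mathbf E\zeta\zeta^\top=\int\nabla\Phi\nabla\Phi^\top Q_m$, and the limit is $\Omega(m)$.

These limits hold along every convergent sequence of states. They are therefore locally uniform, and $v,\Omega$ are continuous. Finally, $|m'-m|\le C\sqrt\tau\Lambda\to0$ on $\mathcal E$, and $\Pr(\mathcal E^c)=o(\tau)$.

### B.4 Conclusion

We use two standard results.

1. Consider Markov chains whose truncated one-step means and second moments, divided by $\tau$, converge uniformly to bounded continuous functions. Suppose jumps exceeding any fixed size have probability $o(\tau)$, uniformly. Then the chains are tight, and their limits solve the corresponding martingale problem [20, §11.2].
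2. If the coefficients are continuous and the diffusion matrix is positive definite on an open set, that problem has a unique solution up to exit from any relatively compact open subset [20, §§7.2, 10.1].

Let $\chi:M\to[0,1]$ be continuous and compactly supported, with $\chi=1$ near $\overline O$. Modify the chain so that it takes a step with probability $\chi(m)$ and otherwise stays in place. Result 1 applies with coefficients $\chi v$ and $\chi\Omega$. This proves the first assertion.

If $c>0$, the quadratic form of $\Omega$ at $\phi\in G$ is at least $2c$ times the variance of $|X|\rho_m\phi$ under the uniform law. For $\phi\ne0$, this is positive unless $1/\rho_m\in G$.

If $d\ge3$ and $b>0$, then $c=0$ and the limit conserves mass. Moreover, $\int|\nabla\phi|^2Q_m>0$ for nonconstant $\phi$, by analyticity. So $\Omega$ is positive definite on each hyperplane of constant mass.

In both cases Result 2 gives uniqueness in a neighbourhood of $\overline O$. A nondegenerate diffusion leaves a closed convex set immediately on reaching its boundary. The exit time from $O$ is thus almost surely a continuous function of the limiting path, and the stopped chains converge. ∎

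## C Size of the dual space

**Proof of Proposition 4 (Growth of the pressure).** For $t\in[-1,1]$ and $j\ge0$, some polynomial of degree at most $j$ equals $1$ at $t$ and has squared $L^2[-1,1]$ norm at most $C/(j+1)$. This is the classical bound on the Christoffel function [21].

Take products with $j=\lfloor k/d\rfloor$. For each $y_i$ we obtain a polynomial $q$ with $q(y_i)=1$, $q^2\in G$ and $\int_Xq^2\le C_d|X|k^{-d}$. Hence
$$p_i\le\sum_lp_l\,q(y_l)^2=\int q^2\rho_m\le C_d|X|\,\|\rho_m\|_\infty k^{-d}=:p_{\max}.$$

The probability measure $\mathbf E\sum p_i\delta_{(y_i,z_i)}$ therefore has density at most $p_{\max}$. Choose $t$ so that $X\times\{|z|\le t\}$ has volume $1/(2p_{\max})$. At least half of the mass has $|z|>t$, so $\int P_m\ge t^2/4d$. This is the stated bound. ∎

## D Ornstein–Uhlenbeck process

Here $\eta=\kappa=0$. Take $\Pi$ on $\mathbb R^d\times\mathbb R^d$, and restrict it to each cube. Let $K$ be a compact set of moment vectors with unit mass and $\Sigma\succ0$.

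The moment maps of truncated Gaussians converge in $C^1_{\rm loc}$ to the Gaussian moment map. So $K\subset M$ for large $L$, and the coefficients of $u_m$ converge uniformly on $K$ to their Gaussian values. Keeping the balls $B_j$ fixed, the proof of Lemma 1 gives $\|\psi\|+V(m)\le CT^2$, uniformly in $L$. Feasibility also gives $p_i(1+|y_i|^2)\le C$.

**Lemma 4.** *Almost surely there is $L_1$ such that, for all $L\ge L_1$ and $m\in K$, every multiplier is negative outside $[-L_1,L_1]^d$.*

*Proof.* Almost surely, for every $\delta>0$, every half-infinite cylinder of positive radius contains some $y_i$ with $|z_i|^2<\delta$. Indeed, it suffices to consider rational base points, radii and $\delta$. Up to length $t$, each such cylinder contains one of $O(t^{d-1})$ fixed thinner cylinders. Each of these contains no such point with probability at most $e^{-t/C}$.

If the lemma fails, take offending multipliers with $L\ge L_1\to\infty$, and a subsequential limit $\psi$. It satisfies $\psi(y_i)\le|z_i|^2$ for all $i$.

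By Chebyshev's inequality, half of the weight lies over a fixed ball, where $\min|z_i|>0$. So $\langle\psi,m\rangle=V(m)$ stays bounded away from zero along the sequence, and the limit $\psi$ is positive somewhere.

A quadratic that is positive somewhere and not strictly concave exceeds some $\delta>0$ on a half-infinite cylinder. Hence $\psi$ is strictly concave. But then the approximating multipliers are negative outside a fixed cube, a contradiction. ∎

For $L\ge L_1$, the solution on the cube thus solves (3) on $\mathbb R^d$. That solution is unique, as in Proposition 1. For the moments of $\mathcal N(0,I)$, define
$$a_0=\frac1d\mathbf E\sum p_i|z_i|^2,\qquad a_1=\frac1d\mathbf E\sum p_i^2|z_i|^2,\qquad a_2=\frac1{d^2}\mathbf E\sum p_i^2|z_i|^2|y_i|^2 .$$

**Proof of Proposition 5 (Wishart limit).** For $\phi\in G$, both $\nabla\phi\cdot\nabla u$ and $\nabla\phi\cdot\nabla\psi$ lie in $G$. Let $\nu=\mathcal N(\mu,\Sigma)$. By Proposition 2, the drift of $\int\phi\rho$ is
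$$-\int\nabla\phi\cdot\nabla\big(u_m+\tfrac b4\mathbf E\psi\big)\,d\nu .$$
The term in $u_m$ converges to the Ornstein–Uhlenbeck drift. The other term, and $\Omega$, differ from their values on $\mathbb R^d$ by at most $C\,\mathbf E[T^21\{L<L_1\}]\to0$. It remains to compute those values.

The map $(y,z)\mapsto(\mu+\Sigma^{1/2}y,\sqrt s\,z)$ preserves Lebesgue measure, and $G$ is affine invariant. Hence $\mathbf EV(m)=d\,a_0s$. Using rotation invariance as well, $Q_m$ has mass $a_1s$, barycentre $\mu$, and central second moment $a_2s\Sigma$. This gives the noise in (6).

The multiplier $\psi$ is a subgradient of the convex function $V$. So $\mathbf E\psi$ is, up to an additive constant, the first variation of $d\,a_0s$. That is,
$$\nabla\mathbf E\psi=-2a_0s\,\Sigma^{-1}(y-\mu)=2a_0s\,\nabla\log\nu .$$
The added drift is therefore $\frac12ba_0s\int\Delta\phi\,d\nu$. Itô's formula for $\Sigma=\int yy^\top\rho-\mu\mu^\top$ now gives (6). ∎

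**Proof of Proposition 6 (Constants and global convergence).**

*The identity.* By Lemma 4, only finitely many points are ever used for $m\in K$. Every optimal $p$ is supported on the contact set $\{i:\psi(y_i)=|z_i|^2\}$ of any multiplier, and the vectors $\Phi(y_i)$ on that set are linearly independent. So $p(m)$ is unique for every $m$, and hence continuous.

Off finitely many hyperplanes, $p(m)$ is locally the vector of barycentric coordinates of $m$ in a simplex with vertices $\Phi(y_i)$. For these vertices, $\nabla_mp_i\cdot(\Phi(y_i)-m)=1-p_i$.

On the $(n-1)$-dimensional space of unit-mass moment vectors, consider the locally Lipschitz field
$$\mathcal Y(m)=\sum_i|z_i|^2p_i^2\,(\Phi(y_i)-m),\qquad\operatorname{div}\mathcal Y=\sum_i|z_i|^2\big(2p_i-(n+1)p_i^2\big).$$
Both expressions are bounded by $CT^2$ on $K$, so expectation commutes with the distributional divergence.

The change to the coordinates $(\mu,\Sigma)$ has constant Jacobian. It sends the vector $\Phi(y)-m$ to $(y-\mu,\ (y-\mu)(y-\mu)^\top-\Sigma)$. Hence $\mathbf E\mathcal Y=(0,\ d(a_2-a_1)s\Sigma)$. Since $s$ is homogeneous of degree $-1$ in $\Sigma$, we obtain
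$$\big(\tfrac12d(d+1)-1\big)(a_2-a_1)=2a_0-(n+1)a_1 .$$
This is the identity in (7).

*The lower bound.* Take the moments of $\mathcal N(0,I)$. The probability measure $\mathbf E\sum p_i\delta_{(y_i,z_i)}$ has density at most $1$, so its differential entropy is nonnegative. Its two marginals have covariances $I$ and $a_0I$. The Gaussian entropy bound gives $0\le\frac d2\log((2\pi e)^2a_0)$.

*The upper bound.* Write $\psi(y)=h_0-(y-y_0)^\top\Xi(y-y_0)$, with $\Xi\succ0$. The ellipsoid $\{(y,z):|z|^2<\psi(y)\}$ has volume
$$\omega=\frac{\pi^dh_0^d}{d!\sqrt{\det\Xi}}.$$
By the arithmetic–geometric mean inequality,
$$V=\int\psi\,d\nu\le h_0-d(\det\Xi)^{1/d}=h_0-\frac{d\pi^2h_0^2}{(d!\,\omega)^{2/d}}\le\frac{(d!\,\omega)^{2/d}}{4\pi^2d}.$$

By Mecke's formula, $\mathbf E\omega$ is the expected number of points that lie in the ellipsoid computed without them. Removing a point of weight zero leaves $\psi$ unchanged, so only the $n$ points of positive weight can count. Thus $\mathbf E\omega\le n$, and Jensen's inequality gives the bound.

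*Global convergence.* For $d\ge5$ the identity gives
$$a_0-a_1\ge\tfrac14(d-1)(d+2)a_2\ge(d+1)a_2 .$$
By Itô's formula, $\log\det\Sigma$ has drift
$$\big[2\beta^{-1}+bs\big(a_0-a_1-(d+1)a_2\big)\big]\operatorname{tr}\Sigma^{-1}-4\operatorname{tr}A\ \ge\ 2\beta^{-1}\operatorname{tr}\Sigma^{-1}-4\operatorname{tr}A .$$
Since $s\le d^{-1}\operatorname{tr}\Sigma^{-1}$, the drift of $|\mu-x_*|^2+\operatorname{tr}\Sigma$ is at most $2d/\beta+ba_0\operatorname{tr}\Sigma^{-1}$. Hence the function
$$|\mu-x_*|^2+\operatorname{tr}\Sigma-\beta ba_0\log\det\Sigma$$
has drift bounded above. Its sublevel sets are compact in $\{\Sigma\succ0\}$, so the solution of (6) neither explodes nor degenerates.

Given a time horizon, choose $O$ so that (6) leaves it with arbitrarily small probability. This is possible because $\{\Sigma\succ0\}$ is convex in the moment coordinates. For each large $L$, Proposition 3 gives convergence of the stopped chain. As $L\to\infty$, the coefficients converge uniformly near $\overline O$ on the unit-mass hyperplane, and the limiting martingale problem is well posed. The stopped diffusions therefore converge as well [20, §11.1]. Letting the exit probability tend to zero completes the proof. ∎
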